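# The Noise Threshold for k-Means with Randomly Perturbed Labels, up to Constants and under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the stochastic noise models of Gamlath, Lattanzi, Norouzi-Fard and Svensson (COLT 2022), each of the $n$ points of a k-means instance shows its optimal cluster label with probability $\eta$, and a random label otherwise. We determine, up to constant factors and assuming randomized Gap-ETH, how small $\eta$ can be before near-optimal clustering becomes intractable. Suppose that every optimal cluster has at least $m$ points, and let
$$\tau=\eta m\ln(1+\eta k)/\ln k .$$
For every fixed $\gamma>0$, we give a randomized polynomial-time $(1+\gamma)$-approximation, in any dimension, when $\tau$ exceeds a constant depending only on $\gamma$. Conversely, under randomized Gap-ETH and for $m\le 2^{o(k)}$, there is no approximation scheme when $\tau$ is below an absolute constant. Both results hold for uniform and for proportional noise.

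The critical $\eta$ is of order $1/m$ for $m\le k^{0.99}$, and of order $\sqrt{\ln k/(km)}$ for $m\ge k\ln k$. In the first range, a constant expected number of correct labels per cluster suffices, even when they are hidden among polynomially many wrong ones. The algorithms of Gamlath et al. require $\eta\ge1/\log n$ and, for uniform noise, $m\ge k^{200}\log n$.

**Keywords:** k-means, noisy labels, approximation schemes, computational thresholds.

## 1. Introduction

The k-means problem takes a set $P$ of $n$ points in a Euclidean space and asks for a set $C$ of at most $k$ centers minimizing
$$\operatorname{cost}(P,C)=\sum_{p\in P}d(p,C)^2 ,$$
where $d(p,C)$ is the distance from $p$ to the nearest center. The problem is APX-hard (Awasthi et al., 2015), and even recent algorithms only reach ratios such as $3+\ln 2+\epsilon$ (Anand et al., 2026).

Data often comes with unreliable labels, and one may hope to use them to get around this hardness. Gamlath et al. (2022) asked which kinds and amounts of label noise still permit efficient near-optimal clustering of arbitrary point sets. They showed that random noise can be tolerated even when most labels are wrong, provided that the clusters are very large. They gave no lower bound for random noise, so the tolerable amount remained open. This paper determines it.

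**Our results and overview of techniques.** Fix an optimal clustering $O_1,\dots,O_k$ and a distribution $q$ on $[k]$. Independently, each point is *kept* with probability $\eta$, in which case it shows the index of its cluster. Otherwise it shows a label drawn from $q$. The algorithm knows $\eta$, but not which points were kept. The *uniform* model has $q_i=1/k$, and the *proportional* model has $q_i=|O_i|/n$. Suppose that $|O_i|\ge m$ for all $i$, and put
$$\tau=\frac{\eta\, m\,\ln(1+\eta k)}{\ln k}.$$

**Theorem 1.1** *(Informal version of Corollary 4.1) In both models, if $\tau\ge\mathrm{poly}(1/\gamma)$, then a $(1+\gamma)$-approximation can be found with probability $1-\gamma$, in time $k^{\mathrm{poly}(1/\gamma)}$ times a polynomial in the input size.*

**Theorem 1.2** *(Informal version of Theorem C.1) Assume randomized Gap-ETH. There is a constant $c>0$ such that, in both models, if $\tau\le c$ and $m\le2^{o(k)}$, then no $(1+c)$-approximation runs in time $2^{ck}\,\mathrm{poly}(n)$.*

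So for every small fixed $\gamma$, the critical value of $\eta$ is as follows, up to factors depending only on $\gamma$.

| Minimum cluster size | Critical $\eta$ |
|---|---|
| $m\le k^{0.99}$ | $1/m$ |
| $k^{0.99}\le m\le k\ln k$ | $\ln k\,/\,\big(m\ln(1+k\ln k/m)\big)$ |
| $k\ln k\le m\le 2^{o(k)}$ | $\sqrt{\ln k/(km)}$ |

The threshold has a simple meaning. Under uniform noise, one label carries about $\eta\ln(1+\eta k)$ nats of information about the index of its cluster, and an index takes $\ln k$ nats to describe. Labels therefore make k-means tractable roughly as soon as they would let someone *who already knew the partition* tell which cluster has which index.

For comparison, Gamlath et al. need $\eta\ge1/\log n$ and $m\ge\log^{200}n$. In the uniform model they also need $m\ge k^{200}\log n$. Within that range they obtain ratio $1+O(1/\log n)$ with probability $1-1/n$, which is finer than what we obtain in polynomial time. We treat $\gamma$ as a constant and do not optimize the dependence on it.

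Our algorithm works for every noise distribution $q$, without knowing it, under a per-cluster version of the condition (Theorem 3.1). It also extends to general metrics, where k-median and k-means without labels are hard to approximate below $1+2/e$ and $1+8/e$ (Jain et al., 2002).

**Theorem 1.3** *(Informal version of Theorem 4.2) Under uniform noise, metric k-median and k-means with facility set $\mathcal C$ have a randomized polynomial-time $(1+\gamma)$-approximation for every fixed $\gamma$, provided that $\eta m\min\{1,\eta k\}\ge\mathrm{poly}(1/\gamma)\ln|\mathcal C|$.*

To see the difficulty, take clusters of equal size $m$. Test a possible center for $O_i$ by counting label $i$ among the points that the center would help. The signal is at most $\eta m$. If the center helps a constant fraction of all points, as can happen in high dimension, then the noise is about $\sqrt m$. The test therefore fails below $\eta\approx m^{-1/2}$. If the center helps only $O(m)$ points, the noise has variance $O(m/k)$, and the test works down to the threshold above.

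We therefore first transform the instance, without reading any label, so that *every* candidate center helps only about one cluster's worth of points. A candidate that helps more is simply opened. We pay for these extra centers by showing that the number of spare centers is comparable to the number of clusters that are difficult to find.

The other clusters are tight and well separated. They may vastly outnumber the difficult ones, and a constant fraction of them may contain no kept point at all. We handle them with a price for serving tight clusters, and with a test whose errors on them are almost always harmless.

For the lower bound, we guess a small fraction of the optimal clusters and replace all other labels by pure noise. A second-moment argument shows that an algorithm still succeeds on this input with probability large enough to contradict Gap-ETH.

**Related work.** Ergun et al. (2022), Nguyen et al. (2023), Huang et al. (2025) and Cheng et al. (2026) study clustering with adversarial label errors. They require each predicted cluster to have precision and recall above $1/2$, whereas both may tend to zero here. Predictions that are only slightly better than random have also been studied for Max-Cut and constraint satisfaction (Cohen-Addad et al., 2024; Ghoshal et al., 2025).

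Several of our ingredients have precedents:

- The relation between spare centers and well-separated clusters is due to Fichtenberger et al. (2021), who use it for constant-factor consistent clustering.
- Recentering on a small ball follows Ostrovsky et al. (2013), and enumerating a few difficult clusters follows Awasthi et al. (2010). Our price is in the spirit of Jain and Vazirani (2001).
- Our candidate set uses sampling ideas of Inaba et al. (1994) and Jaiswal et al. (2014).
- Subtracting the expected noise is central to Gamlath et al. (2022), and dimension-free Rademacher bounds for clustering appear in Biau et al. (2008).
- The hard point sets come from Awasthi et al. (2015) and Lee et al. (2017). Guessing the advice is used for query lower bounds by Ailon et al. (2018) and Ergun et al. (2022).

## 2. Preparing the Instance Without Labels

Throughout, $k\ge2$, and $\theta>0$ is sufficiently small with $1/\theta$ an integer. The notation $O(\cdot)$ hides absolute constants only. Running times count arithmetic operations on reals.

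Let $\mu_i$ be the centroid of $O_i$ and let $\Delta_i=\operatorname{cost}(O_i,\mu_i)$, so that $\mathrm{OPT}=\sum_i\Delta_i$. By optimality, $\mu_i$ is a nearest optimal center for every point of $O_i$. We use $(a+b)^2\le2a^2+2b^2$ without comment.

The goal of this section is to give each point a *penalty*, which it may pay instead of being served, such that no candidate center saves much penalty in total.

### 2.1. Cores and candidate centers

**Lemma 2.1** *In polynomial time one can compute a number $A$ with $\mathrm{OPT}\le A=O(\mathrm{OPT})$, an integer $t\in[1,k]$, and a set $S$ of $k+1-t$ centers, such that $\operatorname{cost}(P,S)\le2A$ and deleting any center of $S$ raises the cost by at least $\lambda:=A/t$.*

**Proof** Start from a constant-factor approximation $S$ with $k$ centers (Ahmadian et al., 2017), and let $A$ be its cost. Repeatedly perform the cheapest deletion, as long as it costs less than $A/(k+1-|S|)$. The last center has infinite deletion cost.

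Deleting $s$ costs $\sum_p\big(d(p,S\setminus\{s\})^2-d(p,s)^2\big)_+$, which can only grow as $S$ shrinks. So if $j$ deletions are made, each costs at most as much as the last one, which costs less than $A/j$. ■

If $A=0$ we are done, so assume $A>0$. Assign every point to a nearest center of $S$. Let $Q_s$ be the set assigned to $s$, which is nonempty, and put $n_s=|Q_s|$ and $\rho_s=\sqrt{\lambda/n_s}$.

**Definition 2.2** *A center $s\in S$ is* tight *if $\operatorname{cost}(Q_s,s)\le\theta^4\lambda$. Let $T$ be the set of tight centers. The* core *of $s\in T$ is $B_s=\{p\in P:d(p,s)\le\theta\rho_s\}$, and $b_s$ is the best single center for $B_s$. Points in no core are* loose*. A label $i$ is* settled *if $\Delta_i\le\theta^4\lambda$ and $O_i$ contains a core.*

**Lemma 2.3**

1. *Let $s\in T$. Then $d(s,S\setminus\{s\})\ge\rho_s/2$, $B_s\subseteq Q_s$ and $|B_s|\ge(1-\theta^2)n_s$. Every $x$ with $\operatorname{cost}(B_s,x)\le\theta^4\lambda$, in particular $b_s$, satisfies $d(x,s)\le3\theta^2\rho_s$. The balls of radius $\rho_s/5$ around the tight centers are disjoint.*
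2. *All but $O(t)$ cores are contained in a single optimal cluster, and all but $O(t/\theta^4)$ labels are settled.*
3. *If $i$ is settled, then $O_i$ contains exactly one core $B_{s(i)}$, and $\operatorname{cost}(O_i,b_{s(i)})\le(1+O(\theta))\Delta_i$.*

**Proof** Let $S'\supseteq T$ consist of the centers with $\operatorname{cost}(Q_s,s)\le\lambda/1600$. For $s\in S'$, moving $Q_s$ to another center $s'\in S$ adds at most $\operatorname{cost}(Q_s,s)+2n_sd(s,s')^2$ to the cost. This quantity is at least $\lambda$, so $d(s,s')\ge\rho_s/2$. Hence the balls of radius $\rho_s/5$ around the centers of $S'$ are disjoint, and $B_s\subseteq Q_s$ for $s\in T$. Markov's inequality gives the size of $B_s$. Finally, $|B_s|\,d(x,s)^2\le2\operatorname{cost}(B_s,x)+2\operatorname{cost}(B_s,s)\le4\theta^4\lambda$. This proves part 1.

For part 2, note that $|S\setminus S'|=O(t)$. If $s\in S'$ has no optimal center within $\rho_s/20$, then the optimum pays at least $\lambda/800-\lambda/1600$ on $Q_s$. This can happen for only $O(t)$ centers. So $k-O(t)$ centers of $S'$ have an optimal center $\mu_i$ within $\rho_s/20$.

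There are only $k$ optimal centers, so all but $O(t)$ of the corresponding disjoint balls contain no second one. If such an $s$ is tight, then $\mu_i$ is the unique nearest optimal center for all of $B_s$, and so $B_s\subseteq O_i$. Different such $s$ give different $i$. Part 2 follows because at most $2t/\theta^4$ centers are not tight and at most $t/\theta^4$ labels have $\Delta_i>\theta^4\lambda$.

For part 3, let $B_s\subseteq O_i$. By part 1, both $\mu_i$ and $b_s$ are within $3\theta^2\rho_s$ of $s$. In particular, $s$ is unique. A point $p\notin B_s$ has $d(p,\mu_i)\ge\theta\rho_s/2$, so $d(p,b_s)\le(1+12\theta)d(p,\mu_i)$. On $B_s$ itself, $b_s$ is at least as good as $\mu_i$. ■

We next need a set of candidate centers whose size does not depend on $n$. The proof is in Appendix B.1.

**Lemma 2.4** *In time $(k/\theta)^{O(1/\theta^2)}$ times a polynomial, one can sample a set $\mathcal C\supseteq\{b_s:s\in T\}$ of size $(k/\theta)^{O(1/\theta^2)}$ with the following property. With probability at least $1-\theta$, there are $\hat c_1,\dots,\hat c_k\in\mathcal C$ such that $\hat c_i=b_{s(i)}$ for settled $i$, and the costs $\hat\Delta_i=\operatorname{cost}(O_i,\hat c_i)$ satisfy $\sum_i\hat\Delta_i\le\mathrm{OPT}+O(\theta)A$.*

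From now on we fix an outcome $\mathcal C$ with this property.

**The case of small $t$.** Suppose that $t<\theta^{-63}$. By Lemma 2.3, the set $\{\hat c_1,\dots,\hat c_k\}$ arises from $\{b_s:s\in T\}$ by deleting and adding $O(\theta^{-67})$ candidates. We try all such modifications with at most $k$ centers and return the best one. This takes time $k^{\mathrm{poly}(1/\theta)}$ times a polynomial. We may therefore assume
$$k\ge t\ge\theta^{-63},\qquad\text{and hence}\qquad\ln|\mathcal C|=O(\theta^{-2}\ln k).$$

### 2.2. Penalties and the price of a core

Define the 1-Lipschitz function
$$\omega(x)=\min_{s\in S}\big(d(x,s)+\rho_s/\theta\big),$$
and let $\beta_{\max}=2\lambda/\theta^2$. We have
$$\sum_{p\text{ loose}}\omega(p)^2=O(A/\theta^6),\qquad\text{and}\qquad \rho_s^2/9\le\omega(p)^2\le\beta_{\max}/n_s\ \text{ for }p\in B_s. \tag{1}$$
For the first bound, a loose point $p\in Q_s$ with $s$ tight has $\rho_s/\theta<d(p,s)/\theta^2$. If $s$ is not tight, then $n_s\rho_s^2/\theta^2<\operatorname{cost}(Q_s,s)/\theta^6$. The second bound follows from Lemma 2.3(1).

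Given a set $X$ of extra centers and a *price* $\beta$, the *penalty* of a point is
$$w(p)=\begin{cases}\min\{\omega(p)^2,\ d(p,X)^2\}&\text{if $p$ is loose},\\ \min\{\omega(p)^2,\ d(p,X)^2,\ \beta/n_s\}&\text{if }p\in B_s.\end{cases}$$
The *gain* of a center $c$ at $p$ is $g_c(p)=(w(p)-d(p,c)^2)_+$. We say that $X$ *reaches* $s\in T$ if $d(p,X)^2<\beta/n_s$ for some $p\in B_s$. Put $K=\theta^{-25}$ and $z=t/\theta^{19}$.

**Algorithm 1: Removing large gains.**

1. Set $X=\emptyset$ and $\beta=\beta_{\max}$.
2. While some $c\in\mathcal C$ has $\sum_pg_c(p)>K\lambda$:
   - add $c$ to $X$;
   - while $X$ reaches at least $z$ tight centers, multiply $\beta$ by $1-\theta$.
3. If $\beta=\beta_{\max}$, set $Z=\emptyset$. Otherwise, take $z$ tight centers that were reached just before the last price drop, and let $Z$ be a uniformly random subset of them of size $t/\theta^{12}$.

The price is needed because there may be far more than $t$ cores, and then their total penalty is too large for a greedy argument. The price drops only when many cores can already be served at that price. Those cores later substitute for any core that pays its penalty.

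**Lemma 2.5** *At the end of Algorithm 1:*

1. *$|X|\le\theta t$ and $\beta\ge\lambda/40$.*
2. *$\sum_{p\in P}g_c(p)\le K\lambda$ for every $c\in\mathcal C$.*
3. *Every $s\in Z$ has $\operatorname{cost}(B_s,X)\le(1+O(\theta))\beta$, and each $s\in T$ lies in $Z$ with probability at most $\theta^7$.*

**Proof** Consider the additions made at one price. Each lowers $\sum_pw(p)$ by more than $K\lambda$. Before the last of them, fewer than $z$ centers are reached, and the penalties in unreached cores have not changed. By (1), the number of additions at this price is at most
$$1+\frac{O(A/\theta^6)+z\beta_{\max}}{K\lambda}=1+O(\theta^4t).$$
At most $\theta^{-2}$ possible prices lie in $[\lambda/40,\beta_{\max}]$. So $|X|\le\theta t<z$ for as long as $\beta\ge\lambda/40$.

If $\beta\le\lambda/36$, then a point of $X$ that reaches $s$ lies within $\rho_s/5$ of $s$. In that case $X$ reaches at most $|X|<z$ centers, and the price does not drop. Hence $\beta$ never falls below $(1-\theta)\lambda/36\ge\lambda/40$. This proves part 1. Part 2 is the stopping condition.

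Since $\beta\ge\lambda/40$, we have
$$\operatorname{diam}(B_s)\le2\theta\rho_s\le13\,\theta\sqrt{\beta/n_s}. \tag{2}$$
Every $s\in Z$ is reached at price $\beta/(1-\theta)$, so (2) gives the cost bound in part 3. The probability bound holds because $|Z|\le\theta^7z$. ■

From now on, $w$ and $g_c$ refer to the final $X$ and $\beta$. Applying part 2 to $\hat c_i$ gives
$$\sum_{p\in O_i}w(p)\le\hat\Delta_i+K\lambda. \tag{3}$$
Call $i$ *expensive* if $\hat\Delta_i>K\lambda/\theta$. By (3), an expensive cluster loses only a factor $1+\theta$ by paying all its penalties. Settled labels are not expensive.

For clusters that are not expensive, we can ignore points with a large penalty. Define the truncated gain
$$\varphi^h_c(p)=g_c(p)\cdot\mathbf 1[w(p)\le h].$$

**Lemma 2.6** *If $i$ is not expensive and $h\ge\theta^{-31}\lambda/|O_i|$, then every $p\in O_i$ satisfies*
$$w(p)-\varphi^h_{\hat c_i}(p)\le(1+O(\theta))\,d(p,\hat c_i)^2 .$$

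**Proof** The claim is immediate if $w(p)\le h$. Let $\omega_X=\min\{\omega,d(\cdot,X)\}$, which is 1-Lipschitz. By (1) and $\beta\ge\lambda/40$, we have $\theta^2\omega_X^2/80\le w\le\omega_X^2$ on $P$. Using (3),
$$|O_i|\,\omega_X(\hat c_i)^2\le2\hat\Delta_i+2\sum_{p\in O_i}\omega_X(p)^2=O(\theta^{-28}\lambda).$$
Hence $\omega_X(\hat c_i)\le\theta\sqrt h$. If $w(p)>h$, it follows that $\sqrt{w(p)}\le d(p,\hat c_i)+\theta\sqrt{w(p)}$, which gives the claim. ■

## 3. Stochastic Noise with an Arbitrary Distribution

For $\nu>0$, let $f(\nu)=\min\{1,\ \ln(1+\eta/\nu)/\ln k\}$, and let $f(0)=1$.

**Theorem 3.1** *There are an absolute constant $C$ and a randomized algorithm with the following property. The algorithm receives $P$, $k$, $\eta$, the labels and $\gamma\in(0,1/2]$. It runs in time $k^{\mathrm{poly}(1/\gamma)}$ times a polynomial in the input size, and outputs at most $k$ centers. If*
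$$\eta\,|O_i|\,f(q_i)\ge\gamma^{-C}\qquad\text{for every }i\in[k],$$
*then the output costs at most $(1+\gamma)\mathrm{OPT}$ with probability at least $1-\gamma$, over the labels and the algorithm's random bits.*

We take $\theta$ to be a small constant multiple of $\gamma^2$, and choose $C$ so that the hypothesis gives $\eta|O_i|f(q_i)\ge\theta^{-300}$. Everything computed in Section 2 is independent of the labels.

### 3.1. Estimating gains

Let $\ell(p)$ be the label of $p$, let $\xi_p$ indicate that $p$ is kept, and let $N_i$ be the number of points with label $i$. Put
$$\zeta=\theta^{12},\qquad h_{\max}=\theta^{240}\eta\lambda,\qquad\bar q_i=(2N_i+32\ln k)/n .$$
A *level* is a number $2^j\le h_{\max}$ with $j\in\mathbb Z$. Let $h_i$ be the largest level that is at most $h_{\max}f(\bar q_i)$. A *region* is either $P$ or a set $P\setminus B_s$ with $s\in T$.

For a level $h$, a candidate $c$ and a region $R$, define the true gain, the gain on kept points, and the estimate:
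$$G_i^h(c,R)=\sum_{p\in O_i\cap R}\varphi_c^h(p),\qquad\tilde G_i^h(c,R)=\frac1\eta\sum_{p\in O_i\cap R}\xi_p\varphi_c^h(p),$$
$$\hat G_i^h(c,R)=\frac1\eta\sum_{p\in R}\Big(\mathbf 1[\ell(p)=i]-\frac{N_i}n\Big)\varphi_c^h(p).$$
We omit $h$ when $h=h_i$. The algorithm can compute $\hat G_i$.

Call $i$ *oversized* if more than $\zeta\eta n/K$ points of $O_i$ are kept. By Markov's inequality, the expected number of oversized labels is at most $K/\zeta=\theta^{-37}$.

The two sources of error behave differently. The error from random labels is small for all clusters simultaneously. The error from subsampling is small only for most clusters, since a cluster may have just a few kept points. The next two lemmas are proved in Appendices B.2 and B.3.

**Lemma 3.2** *With probability $1-O(1/k)$, the following holds for all $i$. We have $h_i\ge\theta^{-31}\lambda/|O_i|$. If $i$ is not oversized, then $|\hat G_i(c,R)-\tilde G_i(c,R)|\le2\zeta\lambda$ for all $c\in\mathcal C$ and all regions $R$.*

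**Lemma 3.3** *Call $i$* accurate *if, at every level $h$,*

1. *$\tilde G_i^h(c,P)\le G_i^h(c,P)+\zeta\lambda$ for all $c\in\mathcal C$, and*
2. *$\tilde G_i^h(\hat c_i,R)\ge G_i^h(\hat c_i,R)-\zeta\lambda$ for all regions $R$.*

*A label that is not expensive is accurate with probability at least $1-\theta^{37}$.*

### 3.2. Our algorithm

**Algorithm 2: Clustering from noisy labels.**

1. Compute $S,\mathcal C,X,\beta$ and $Z$ as in Section 2.
2. For each label $i$, apply the first rule that fits.
   - If $\max_{c\in\mathcal C}\hat G_i(c,P)\le2\theta^5\lambda$, then $i$ is *void*.
   - If some $s\in T$ has $\max_{c\in\mathcal C}\hat G_i(c,P\setminus B_s)\le\theta^5\lambda$, choose one such $s$. Then $i$ is *anchored at $s$*, and $s$ is an *anchor*.
   - Otherwise $i$ is *active*, and it proposes a candidate $c_i$ maximizing $\hat G_i(c,P)$.
3. Let $F_0$ consist of $X$, the proposals $c_i$, and the points $b_s$ for anchors $s\notin Z$. Put $v(p)=\min\{\omega(p),d(p,F_0)\}$. For $s\in T$, define
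$$\mathrm{closed}(s)=\sum_{p\in B_s}v(p)^2,\qquad\mathrm{open}(s)=\sum_{p\in B_s}\min\{v(p),d(p,b_s)\}^2 .$$
4. Let $a$ be the number of active labels, and let $j=\max\{0,a+|T|-k\}$. Call $s\in T$ *eligible* if it lies in $Z$ or is not an anchor. Let $D$ consist of the $j$ eligible centers with the smallest values of $\mathrm{closed}(s)-\mathrm{open}(s)$. Set $F_1=F_0\cup\{b_s:s\in T\setminus D\}$.
5. Set $F_2=F_1\cup\{s\in S:\ \omega(s)=\rho_s/\theta<d(s,F_1)\}$.
6. If $|F_2|>k$, reduce $F_2$ to $k$ centers by Lemma A.3. Output the result.

Step 4 is always possible, because there are at most $k-a$ anchors. It guarantees $|F_1|\le k+|X|$.

### 3.3. Analysis of Algorithm 2

We first bound the cost of a solution that may pay penalties. Let $T^*$ consist of all anchors, together with $s(i)$ for every settled void label $i$. Each label that is not active contributes at most one element, so $a+|T^*|\le k$. Define
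$$u(p)=\begin{cases}v(p)^2&\text{if $p$ is loose},\\ \min\{v(p),d(p,b_s)\}^2&\text{if }p\in B_s,\ s\in T^*,\\ \min\{v(p)^2,\beta/n_s\}&\text{if }p\in B_s,\ s\notin T^*.\end{cases}$$
On $B_s$ we have $d(p,b_s)^2\le4\theta^2\rho_s^2\le\beta/n_s$. Since $X\subseteq F_0$, this gives
$$u(p)\le\min\{w(p),d(p,F_0)^2\}\qquad\text{and}\qquad\mathrm{open}(s)\le\sum_{p\in B_s}u(p). \tag{4}$$

**Lemma 3.4** *With probability $1-O(\sqrt\theta)$, we have $a\le t/\theta^{12}$ and $\sum_pu(p)\le\mathrm{OPT}+O(\sqrt\theta)A$.*

**Proof** For settled $i$, let $Y_i=\sum_{p\in O_i\setminus B_{s(i)}}w(p)$. The points in these sums are either loose or lie in one of the $O(t/\theta^4)$ cores that belong to no settled label. By (1),
$$\sum_{i\text{ settled}}Y_i=O(A/\theta^6). \tag{5}$$

We divide the labels into three classes, which do not depend on the noise.

- A label is *hard* if it is not settled, or if $X$ has a point within $\rho_{s(i)}/5$ of $s(i)$. There are $O(t/\theta^4)$ hard labels.
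- Any other label is *loaded* if $Y_i>\theta^5\lambda/4$. By (5), there are $O(t/\theta^{11})$ loaded labels.
- The remaining labels are *easy*.

For easy $i$, let $\tilde Y_i$ be the sum of $\xi_pw(p)/\eta$ over the points $p\in O_i\setminus B_{s(i)}$ with $w(p)\le h_{\max}$. Its mean is at most $Y_i$, and its variance is at most $\theta^{240}\lambda Y_i$. By Chebyshev's inequality,
$$\Pr[\tilde Y_i>\theta^5\lambda/2]\le16\,\theta^{230}Y_i/\lambda .$$

We say that a label *fails* in any of the following cases:

- it is oversized;
- it is hard or loaded, and is neither expensive nor accurate;
- it is easy and $\tilde Y_i>\theta^5\lambda/2$.

The expected number of failing labels is at most $\theta^{-37}+O(\theta^{26}t)+O(\theta^{224}t)=O(\theta^{26}t)$. Define
$$W=K\lambda\cdot\#\{\text{failing labels}\}+\sum_{i\text{ settled}}Y_i\Big(\mathbf 1[i\text{ is not accurate}]+\mathbf 1[s(i)\in Z]\Big).$$
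By (5), Lemma 2.5(3) and Lemma 3.3, $\mathbb EW=O(\theta)A$. So with probability $1-O(\sqrt\theta)$, we have $W\le\sqrt\theta A$ and the conclusion of Lemma 3.2 holds. Assume both.

We now bound $U_i=\sum_{p\in O_i}u(p)$. By (3) and (4), a failing label has $U_i\le\hat\Delta_i+K\lambda$, and an expensive label has $U_i\le(1+\theta)\hat\Delta_i$. In the cases below, $i$ is neither.

**Case 1: $i$ is hard or loaded, and is active.** Accuracy and the choice of $c_i$ give
$$G_i(c_i,P)\ge\hat G_i(c_i,P)-3\zeta\lambda\ge\hat G_i(\hat c_i,P)-3\zeta\lambda\ge G_i(\hat c_i,P)-6\zeta\lambda .$$
Since $c_i\in F_0$, inequality (4) and Lemma 2.6 give
$$U_i\le\sum_{p\in O_i}w(p)-G_i(c_i,P)\le(1+O(\theta))\hat\Delta_i+6\zeta\lambda .$$
The additive terms sum to $O(t/\theta^{11})\cdot\zeta\lambda=O(\theta)A$.

**Case 2: $i$ is hard and is not active.** Let $R=P$ if $i$ is void, and let $R=P\setminus B_s$ if $i$ is anchored at $s$. Then $G_i(\hat c_i,R)\le2\theta^5\lambda+3\zeta\lambda\le3\theta^5\lambda$. By Lemma 2.6,
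$$\sum_{p\in O_i\cap R}u(p)\le(1+O(\theta))\operatorname{cost}(O_i\cap R,\hat c_i)+3\theta^5\lambda .$$
The additive terms sum to $O(\theta)A$.

If $i$ is anchored at $s$, the remaining points of $O_i$ lie in $B_s$ and have $u(p)\le d(p,b_s)^2$. If $B_s\subseteq O_i$, they contribute at most $\operatorname{cost}(B_s,\hat c_i)$, by the choice of $b_s$. If $B_s$ meets $O_i$ without being contained in it, then it is one of the $O(t)$ exceptional cores of Lemma 2.3(2). Over all labels, these cores contribute $O(t)\cdot\theta^4\lambda$ in total.

**Case 3: $i$ is easy, or $i$ is loaded and is not active.** Let $s=s(i)$. Because $i$ is not hard, (1) and Lemma 2.5(1) give $w(p)\ge\rho_s^2/40$ on $B_s$. By Lemma 2.6, $G_i(\hat c_i,R)\ge\lambda/50$ for every region $R\supseteq B_s$. So if $i$ is accurate, it is neither void nor anchored at a center other than $s$. In particular, a loaded label in this case is anchored at $s$.

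Suppose that $i$ is easy, but not necessarily accurate. For every $c$, we have $\tilde G_i(c,P\setminus B_s)\le\tilde Y_i\le\theta^5\lambda/2$. Thus $s$ passes the anchor test, and $i$ is not active. If some $s'\ne s$ also passes the test, then for every $c$,
$$\tilde G_i(c,P)\le\tilde G_i(c,P\setminus B_s)+\tilde G_i(c,P\setminus B_{s'})\le\tfrac32\theta^5\lambda+2\zeta\lambda ,$$
and so $i$ is void. Hence $i$ is either anchored at $s$, or is void and not accurate.

In all these situations $s\in T^*$, so $U_i\le\hat\Delta_i+Y_i$. If $i$ is accurate and $s\notin Z$, then $\hat c_i=b_s\in F_0$, and so $U_i\le\hat\Delta_i$.

Summing over all labels gives
$$\sum_pu(p)\le(1+O(\theta))\sum_i\hat\Delta_i+W+O(\theta)A\le\mathrm{OPT}+O(\sqrt\theta)A .$$
Finally, every active label is hard, loaded or failing. Therefore $a\le O(t/\theta^{11})+W/(K\lambda)\le t/\theta^{12}$. ■

The next lemma removes the price from the bound.

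**Lemma 3.5** *If $a\le t/\theta^{12}$, then $\sum_p\min\{\omega(p),d(p,F_1)\}^2\le(1+O(\theta))\sum_pu(p)$.*

**Proof** For $D'\subseteq T$, let
$$\Psi(D')=\sum_{p\text{ loose}}v(p)^2+\sum_{s\in T\setminus D'}\mathrm{open}(s)+\sum_{s\in D'}\mathrm{closed}(s).$$
The left side of the claim is at most $\Psi(D)$, and $D$ minimizes $\Psi$ over all sets of $j$ eligible centers. It suffices to exhibit one good set.

Choose any $D_1\subseteq T\setminus T^*$ of size $j$. Such a set exists because $a+|T^*|\le k$, and its members are eligible. Call $s\in D_1$ *capped* if $v(p)^2>\beta/n_s$ for some $p\in B_s$. If $s$ is not capped, then $\mathrm{closed}(s)=\sum_{p\in B_s}u(p)$. When $\beta=\beta_{\max}$, no center is capped by (1), and (4) shows that $D_1$ works.

Now suppose that $\beta<\beta_{\max}$. Since $v$ is 1-Lipschitz, (2) shows that a capped $s$ has
$$\sum_{p\in B_s}u(p)\ge(1-O(\theta))\beta .$$
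By Lemma 2.5(3), every $s'\in Z$ has $\mathrm{closed}(s')\le(1+O(\theta))\beta$. So capped members of $D_1\cap Z$ lose only a factor $1+O(\theta)$.

Replace each capped $s\in D_1\setminus Z$ by a distinct $s'\in Z\setminus D_1$. There are enough of these, because $|Z|\ge a\ge j$. Each such pair then contributes
$$\mathrm{open}(s)+\mathrm{closed}(s')\le\theta^4\lambda+(1+O(\theta))\beta\le(1+O(\theta))\sum_{p\in B_s}u(p).$$
All remaining open cores are covered by (4). ■

**Proof of Theorem 3.1** Assume the conclusion of Lemma 3.4, and write $y(p)=\min\{\omega(p),d(p,F_1)\}$. By Lemma 3.5,
$$\sum_py(p)^2\le\mathrm{OPT}+O(\sqrt\theta)A .$$

If $s$ is added in Step 5, then $\rho_s/\theta\le y(p)+d(p,s)$ for all $p\in Q_s$. Hence
$$\lambda/\theta^2\le2\sum_{p\in Q_s}\big(y(p)^2+d(p,s)^2\big).$$
So only $O(\theta^2t)$ centers are added, and $|F_2|\le k+2\theta t$.

Next, let $s$ attain the minimum in the definition of $\omega(p)$. Since $\omega$ is 1-Lipschitz, $\omega(s)=\rho_s/\theta$. Step 5 then ensures that $d(s,F_2)\le\rho_s/\theta$, and so $d(p,F_2)\le\omega(p)$. Thus $\operatorname{cost}(P,F_2)\le\sum_py(p)^2$.

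By Lemma A.3, Step 6 adds $O(\theta)A$. The output therefore costs $(1+O(\sqrt\theta))\mathrm{OPT}$ with probability $1-O(\sqrt\theta)$, where the failure probability includes that of Lemma 2.4. Every step of Algorithm 2 takes time polynomial in $|\mathcal C|$, $1/\theta$ and the input size. ■

## 4. Uniform and Proportional Noise, and General Metrics

**Corollary 4.1** *In the uniform and proportional models, the guarantee of Theorem 3.1 holds whenever $\tau\ge2\gamma^{-C}$.*

**Proof** The function $x\mapsto x\ln(1+\eta n/x)$ is increasing, and $n\ge km$. So in both models,
$$\eta|O_i|f(q_i)\ge\eta m\min\{1,\ \ln(1+\eta k)/\ln k\}\ge\tau/2 .$$
The last step uses $\ln(1+k)\le2\ln k$. ■

In the metric problems, the centers must be chosen from a given set $\mathcal C$ of at least $k$ facilities. The sets $O_i$ are then the clusters of an optimal solution with centers $\mu_i\in\mathcal C$.

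**Theorem 4.2** *There is an absolute constant $C$ such that the following holds for $\gamma\in(0,1/2]$. Consider metric k-means or k-median with uniform noise and optimal clusters of size at least $m$. If $\eta m\min\{1,\eta k\}\ge\gamma^{-C}\ln|\mathcal C|$, then a $(1+\gamma)$-approximation can be found with probability $1-\gamma$ in time $|\mathcal C|^{\mathrm{poly}(1/\gamma)}\mathrm{poly}(n)$.*

**Proof** The k-median problem in a metric $d$ is the k-means problem in the metric $\sqrt d$, so we treat k-means. Ahmadian et al. (2017) give a constant-factor approximation in this setting as well. Only Lemmas 2.4 and 3.3(1) use Euclidean structure.

In place of Lemma 2.4, take the facilities as candidates and let $b_s$ be the best facility for $B_s$. Set $\hat c_i=b_{s(i)}$ for settled labels and $\hat c_i=\mu_i$ for the others.

Use a single level $h$ for all labels, namely the largest one that is at most $h_{\max}\min\{1,\eta k\}/\ln|\mathcal C|$. The hypothesis gives $h\ge\theta^{-31}\lambda/m$. Since $\nu\le1/k$, the exponent in inequality (6) of Appendix B.2 is at least $\theta^{-190}\ln|\mathcal C|$. So Lemma 3.2 holds.

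For Lemma 3.3(1), apply Lemma A.1 to each candidate with $b=h/\eta$, $V=hK\lambda/\eta$ and $x=\zeta\lambda$. The exponent is again at least $\theta^{-190}\ln|\mathcal C|$, and a union bound over $\mathcal C$ applies. The rest of the analysis is unchanged. ■

## Appendix A. Basic Results

The first two lemmas are standard; see Boucheron et al. (2013). The first is Bennett's inequality, combined with $(1+y)\ln(1+y)-y\ge\frac y2\ln(1+y)$.

**Lemma A.1** *Let $Y$ be a sum of independent mean-zero variables, each of absolute value at most $b$, with $\operatorname{Var}Y\le V$. Then*
$$\Pr[|Y|\ge x]\le2\exp\Big(-\frac x{2b}\ln\big(1+xb/V\big)\Big).$$

**Lemma A.2 (Symmetrization and contraction)** *Let the $\epsilon_p$ be independent uniform signs, independent of the $\xi_p$, and let $y_p(c)$ be bounded real functions of $c$. Then*
$$\mathbb E\sup_c\sum_p(\xi_p-\eta)y_p(c)\le2\,\mathbb E\sup_c\sum_p\epsilon_p\xi_py_p(c).$$
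*If each $\psi_p$ is $L_p$-Lipschitz, then*
$$\mathbb E\sup_c\sum_p\epsilon_p\psi_p(y_p(c))\le\mathbb E\sup_c\sum_p\epsilon_pL_py_p(c).$$

**Lemma A.3** *Let $|S|=k+1-t$ with $t\ge2$, and let $|F|=k+e$. In polynomial time one can delete $e$ centers from $F$ while raising the cost by at most $O(e/t)\cdot(\operatorname{cost}(P,F)+\operatorname{cost}(P,S))$.*

**Proof** For each $s\in S$, mark a nearest center of $F$. Every point $p$ is within $2d(p,S)+d(p,F)$ of a marked center. Charge the square of this bound to the center serving $p$. There are at least $e+t-1$ unmarked centers, and we delete the $e$ of them with the smallest charge. ■

## Appendix B. Details of the Algorithm

### B.1. Candidate centers (proof of Lemma 2.4)

Write each $p\in Q_s$ as $p=s_p+r_p$ with $s_p=s$. Let $J=\theta^{-2}$. Draw $\lceil4\ln(k/\theta)\rceil$ batches of $8kJ/\theta$ independent points, each with probability proportional to $\|r_p\|^2$. The set $\mathcal C$ consists of the points $b_s$ and all points
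$$\frac1J\sum_{l=1}^J(s_l+\alpha_lr_{p_l}),$$
where $s_l\in S$, each $p_l$ is a sampled point, and $\alpha_l\in[0,1/\theta]$ is a multiple of $\theta^2$. This set has the stated size.

Settled labels are covered by Lemma 2.3(3). Fix any other label $i$, and let $\Gamma_i=\operatorname{cost}(O_i,S)$ and $\sigma^2=\Gamma_i/|O_i|$. Write $\mu_i=\bar s+\bar r$, where the bars denote averages of $s_p$ and $r_p$ over $O_i$.

The average of $s_p$ over $J$ independent uniform points of $O_i$ has expected squared distance at most $2(\Delta_i+\Gamma_i)/(J|O_i|)$ from $\bar s$. Some choice of $s_1,\dots,s_J$ therefore attains this bound.

It remains to approximate $\bar r$. If $\Gamma_i\le\theta A/k$, we take all $\alpha_l=0$ and use $\|\bar r\|^2\le\sigma^2$. Otherwise, each sample lies in $O_i$ with probability at least $\theta/(2k)$. So each batch contains at least $J$ points of $O_i$ with probability at least $1/2$.

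For $p\in O_i$ with $r_p\ne0$, let $\alpha_p$ be $\min\{\sigma^2/\|r_p\|^2,1/\theta\}$, rounded down to a multiple of $\theta^2$. Then $\|\alpha_pr_p\|\le\sigma/\sqrt\theta$. For a sample conditioned to lie in $O_i$, the mean of $\alpha_pr_p$ is
$$\frac1{|O_i|}\sum_{p\in O_i}\kappa_pr_p,\qquad\text{where }\kappa_p=\alpha_p\|r_p\|^2/\sigma^2\in[0,1].$$
For each $p$, either $\|r_p\|\le\sqrt\theta\sigma$, or $1-\kappa_p\le\min\{1,\theta^2\|r_p\|^2/\sigma^2\}\le\theta\|r_p\|/\sigma$. The mean is therefore within $2\sqrt\theta\sigma$ of $\bar r$. The average of $J$ such samples has variance at most $\theta\sigma^2$.

Thus each batch approximates $\bar r$ to within $O(\sqrt\theta)\sigma$ with probability at least $1/4$. With probability at least $1-\theta$, every label that needs a batch has a successful one. In that event,
$$\hat\Delta_i-\Delta_i=|O_i|\,\|\hat c_i-\mu_i\|^2=O(\theta)(\Delta_i+\Gamma_i+A/k),$$
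and these terms sum to $O(\theta)A$. ■

### B.2. The error from random labels (proof of Lemma 3.2)

Fix $i$, and let $\nu=(1-\eta)q_i$.

**The choice of level.** The count $N_i$ is a sum of independent indicators with mean $n\nu+\eta|O_i|$. By Chernoff bounds, with probability $1-2k^{-4}$ we have $\frac12\mathbb EN_i-16\ln k\le N_i\le2\mathbb EN_i+4\ln k$. In that event,
$$\nu\le\bar q_i\le48\max\{q_i,\ \eta|O_i|/n,\ (\ln k)/n\}.$$
We claim that $\eta|O_i|f(y)\ge\theta^{-300}/2$ for each of the three values $y$ in the maximum.

- For $y=q_i$, this is the hypothesis. Since $f\le1$, the hypothesis also gives $\eta|O_l|\ge\theta^{-300}$ for all $l$.
- For $y=\eta|O_i|/n$, note that $x\min\{1,\ln(1+n/x)/\ln k\}$ is increasing in $x$. It equals $x$ at the smallest cluster size, which is at most $n/k$.
- For $y=(\ln k)/n$, the bound $\eta n\ge k$ gives $f(y)\ge1/2$.

The function $f$ is nonincreasing, and $f(48y)\ge f(y)/48$ by concavity of the logarithm. Hence
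$$\theta^{-31}\lambda/|O_i|\le h_i\le h_{\max}f(\nu).$$

**The deviation.** Fix a level $h$, a candidate $c$ and a region $R$. Let $\bar\varphi=\frac1n\sum_{p\in R}\varphi_c^h(p)$, so that $\bar\varphi\le K\lambda/n$. Let $a_p=\varphi_c^h(p)\mathbf 1[p\in R]-\bar\varphi$. Then $\sum_pa_p=0$, $|a_p|\le h$ and $\sum_pa_p^2\le hK\lambda$.

Let $\chi_p$ indicate that $p$ is not kept and receives label $i$. These indicators are independent with mean $\nu$, and
$$\hat G_i^h(c,R)-\tilde G_i^h(c,R)=\frac1\eta\sum_{p\in P}(\chi_p-\nu)a_p-\frac{\bar\varphi}\eta\sum_{p\in O_i}\xi_p .$$
The last term has absolute value at most $\zeta\lambda$ unless $i$ is oversized. The first term vanishes if $\nu=0$. Otherwise, apply Lemma A.1 with $b=h/\eta$ and $V=\nu hK\lambda/\eta^2$. The first term exceeds $\zeta\lambda$ in absolute value with probability at most
$$2\exp\Big(-\frac{\zeta\eta\lambda}{2h}\ln\Big(1+\frac{\zeta\eta}{K\nu}\Big)\Big)\le2\exp\Big(-\frac{\theta^{49}}2\cdot\frac{\eta\lambda}h\ln\Big(1+\frac\eta\nu\Big)\Big). \tag{6}$$
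For $h\le2^{-l}h_{\max}f(\nu)$, the exponent is at least $2^{l-1}\theta^{-191}\ln k$. We take a union bound over all labels, candidates, regions and levels $h\le h_{\max}f(\nu)$. This includes the data-dependent level $h_i$, and proves the lemma. ■

### B.3. The error from subsampling (proof of Lemma 3.3)

Write a level as $h=x\eta\lambda$, where $x\le\theta^{240}$.

**Part 2.** On any set $R$, the variable $\tilde G_i^h(\hat c_i,R)$ has mean $G_i^h(\hat c_i,R)$ and variance at most $x\lambda G_i^h(\hat c_i,R)$. Take $R$ to be $P$ and each of the disjoint cores. These variances sum to at most $2xK\lambda^2$. By Chebyshev's inequality, all the corresponding deviations are at most $\zeta\lambda/2$, except with probability $8xK/\zeta^2$. Taking differences covers all regions. Summing over the levels gives failure probability $O(\theta^{191})$.

**Part 1.** Place the origin at $\hat c_i$. Since $i$ is not expensive, (3) gives
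$$\sum_{p\in O_i}\big(\|p\|^2+w(p)\big)\le M:=3\theta^{-26}\lambda .$$
Let $L^2=x^{2/3}\eta\lambda\ge h$. At most $M/L^2$ points of $O_i$ have $\|p\|>L$. Their contribution to $\tilde G_i^h(c,P)$ is bounded, for all $c$ at once, by a variable with mean at most $hM/L^2=x^{1/3}M$.

Let $N$ be the set of $p\in O_i$ with $\|p\|\le L$ and $w(p)\le h$. For $p\in N$, put $a_p=\|p\|+\sqrt{w(p)}\le2L$. Then $\sum_{p\in N}a_p^2\le2M$, and $\varphi_c^h(p)=0$ whenever $\|c\|\ge a_p$.

Define $\psi_p(y)=y^2$ for $0\le y\le a_p$, and $\psi_p(y)=2a_py-a_p^2$ for $y>a_p$. This function is $2a_p$-Lipschitz, and for every $c$,
$$\varphi_c^h(p)=\big(w(p)-\|p\|^2+2\langle p,c\rangle-\psi_p(\|c\|)\big)_+ .$$
Indeed, for $\|c\|\le a_p$ this is the definition. For larger $\|c\|$, the expression in parentheses is at most $w(p)-(a_p-\|p\|)^2=0$.

Now let
$$H=\sup_c\sum_{p\in N}(\xi_p/\eta-1)\varphi_c^h(p),$$
where $c$ ranges over the whole space. Then $H\ge0$, and the supremum may be restricted to $\|c\|\le2L$. We apply Lemma A.2 three times: to symmetrize, to remove $(\cdot)_+$, and to remove $\psi_p$. Terms that do not depend on $c$ have mean zero, so
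$$\mathbb EH\le\frac2\eta\Big(4L\,\mathbb E\Big\|\sum_{p\in N}\epsilon_p\xi_p\,p\Big\|+4L\,\mathbb E\Big|\sum_{p\in N}\epsilon_p\xi_pa_p\Big|\Big)=O\big(L\sqrt{M/\eta}\big)=O(x^{1/3}M).$$
By Markov's inequality, part 1 fails at this level with probability $O(x^{1/3}\theta^{-38})$. Summing over the levels gives $O(\theta^{42})$. ■

## Appendix C. Hardness Below the Threshold

Randomized Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that, for some $\delta>0$, no randomized algorithm running in time $O(2^{\delta N})$ distinguishes satisfiable formulas from those in which every assignment violates a $\delta$ fraction of the clauses.

**Theorem C.1** *Assume randomized Gap-ETH. There is a constant $c>0$ with the following property. Let $m(k)\le2^{o(k)}$ and $\eta(k)\in(0,1]$ be computable in time $\mathrm{poly}(k)$, and suppose that $\tau\le c$ for all large $k$. Consider the uniform or the proportional model with parameter $\eta(k)$, on instances whose labeled optimal clusters have at least $m(k)$ points each. Then no randomized algorithm running in time $2^{ck}\mathrm{poly}(n)$ finds a $(1+c)$-approximation with probability at least $1/2$ on all such instances.*

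**Proof** The reductions of Papadimitriou and Yannakakis (1991) from 3SAT to bounded-degree vertex cover have linear size and preserve a constant gap. Subdividing every edge twice removes all triangles and increases the cover number by exactly the number of edges.

Gap-ETH therefore gives constants $r$ and $\delta_0>0$ for which the following problem has no randomized $O(2^{\delta_0k})$-time algorithm. The input is a triangle-free graph with maximum degree at most $r$ and edge set $E$. The task is to distinguish cover number at most $k$ from cover number greater than $(1+\delta_0)k$. We may assume that $k<|E|\le rk$, since the other cases are trivial.

**The point set.** For each edge $uv$, take $m$ copies of the vector $\mathbf e_u+\mathbf e_v$. Any set of $k$ centers partitions $E$ into at most $k$ groups, by sending all copies of an edge to the same nearest center. Suppose that a group has $g$ edges and $\nu$ pairs of disjoint edges. Its cost about its centroid is
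$$m(g-1+2\nu/g).$$
So every solution costs at least $m(|E|-k)$.

If the cover number is at most $k$, then $E$ can be partitioned into exactly $k$ nonempty stars. This clustering costs $m(|E|-k)$, so it is optimal. Its cluster sizes lie in $\{m,2m,\dots,rm\}$.

Now suppose that the cover number exceeds $(1+\delta_0)k$. Then the groups that are not stars contain more than $\delta_0k$ edges in total. Each such group has $\nu\ge1$, because the graph is triangle-free. It also has $2\nu/g\ge g-2r$, because of the degree bound. Using the first bound for $g\le4r$ and the second for $g>4r$ gives $2\nu/g\ge g/(8r^2)$. So if $c\le\delta_0/(8r^3)$, every solution costs more than $(1+c)m(|E|-k)$.

**Simulating the labels.** Suppose that an algorithm as in the theorem exists, and consider a graph with cover number at most $k$. List its star clusters $O_1,\dots,O_k$ in order of size. Give $O_i$ the index $\pi(i)$, where $\pi$ is uniform among the permutations that preserve cluster sizes. In both models, the noise distribution $q$ does not depend on $\pi$, and $q_j\ge1/(rk)$ for all $j$.

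Let $\mathsf U$ be the distribution in which all labels are drawn independently from $q$. Given $\pi$, the true distribution of the labels $y$ has density $\prod_iL_{i,\pi(i)}(y)$ with respect to $\mathsf U$, where
$$L_{ij}(y)=\prod_{p\in O_i}\big(1-\eta+\eta\,\mathbf 1[y_p=j]/q_j\big).$$
Consider one factor of $L_{i,\pi(i)}$ under the true distribution. If its point is kept, the logarithm of the factor is at most $\ln(1+\eta rk)$. If the point is not kept, the expected logarithm is at most zero, by Jensen's inequality. Hence
$$\mathbb E\ln L_{i,\pi(i)}\le rm\eta\ln(1+\eta rk)\le r^2\tau\ln k .$$
The negative part of $\ln L_{i,\pi(i)}$ has mean at most $1$, because $x\ln(1/x)\le1$.

Call cluster $i$ *visible* if $L_{i,\pi(i)}>\sqrt k$. By Markov's inequality, this happens with probability at most $2r^2c+2/\ln k\le3r^2c$ for large $k$. Put $\delta=12r^2c$. With probability at least $3/4$, at most $\delta k$ clusters are visible.

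Let $B=\sum_{j\le\delta k}\binom kj$. Since the algorithm succeeds with probability at least $1/2$, there is a set $I$ of at most $\delta k$ clusters such that
$$\Pr[\text{the algorithm succeeds, and the visible set is }I]\ge\frac1{4B}. \tag{7}$$

Define a distribution $\mathsf Q$ as follows. Draw the restriction $\pi|_I$, generate the labels of the clusters in $I$ from the model, and draw all other labels from $q$. Let $\sigma(y)\in[0,1]$ be the algorithm's success probability on labels $y$. Put $L^-_{ij}=L_{ij}\mathbf 1[L_{ij}\le\sqrt k]$, and let $\Lambda$ be the average of $\prod_{i\notin I}L^-_{i,\pi(i)}(y)$ over all size-preserving extensions of $\pi|_I$. The probability in (7) is at most $\mathbb E_{\mathsf Q}[\sigma\Lambda]$.

To bound the second moment of $\Lambda$, observe that
$$\mathbb E_{\mathsf U}\big[(L^-_{ij})^2\big]\le\sqrt k,\qquad\mathbb E_{\mathsf U}\big[L^-_{ij}L^-_{ij'}\big]\le(1-\eta^2)^{|O_i|}\le1\quad\text{for }j\ne j'.$$
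So $\mathbb E_{\mathsf Q}\Lambda^2\le\mathbb E(\sqrt k)^{\Phi}$, where $\Phi$ counts the indices outside $I$ on which two independent extensions agree.

For $x\ge1$, the number $\phi$ of fixed points of a uniform permutation of $l$ elements satisfies $\mathbb Ex^\phi=\sum_{j\le l}(x-1)^j/j!\le e^x$. There are at most $r$ size classes, so $\mathbb E_{\mathsf Q}\Lambda^2\le e^{r\sqrt k}$. By (7) and the Cauchy–Schwarz inequality,
$$\mathbb E_{\mathsf Q}\,\sigma\ge(4B)^{-2}e^{-r\sqrt k}.$$

**The reduction.** To sample from $\mathsf Q$, it suffices to know the list of cluster sizes and the stars in $I$. There are at most $(k+1)^r$ possible lists, and the graph contains only $O(k)$ stars. We try every list together with every family of at most $\delta k$ edge-disjoint stars.

For each consistent choice, we run the algorithm on $\lceil10(4B)^2e^{r\sqrt k}\rceil$ independent samples, stopping each run at its time bound. We accept if some run outputs at most $k$ centers of cost at most $(1+c)m(|E|-k)$.

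If the cover number is at most $k$, we accept with probability at least $1-e^{-10}$. If it exceeds $(1+\delta_0)k$, we never accept. Since $n\le rkm=2^{o(k)}$, the total running time is
$$2^{(c+O(\delta\log(1/\delta))+o(1))k}.$$
This is below $2^{\delta_0k}$ when $c$ is small enough, which contradicts Gap-ETH. ■
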